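\documentclass[10pt]{amsart}
\usepackage{amssymb}
\allowdisplaybreaks[4]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{remarks}[theo]{Remarks}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\e}{\epsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\QED}{\hfill$\Box$\medskip}

\begin{document}
\title{Extremes of the aggregation of many fractional Brownian motions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} Let $B_\alpha^{(i)}$, $i\ge1$, be independent fractional Brownian motions with variance $|t|^\alpha$, $\alpha\in(0,2)$, and let $M_n$ be the supremum of $\sum_{i=1}^nB_\alpha^{(i)}(t_i)$ over the set $\sum_{i=1}^n|t_i|^\alpha\le1$. We find the exact asymptotics of $\pk{M_n>u}$, as $n\to\infty$, for levels $u$ from the typical value of $M_n$ upwards, with no upper restriction. For $\alpha\ge1/2$ one formula, built from Piterbarg constants and a single further function, holds uniformly in $u$. For $\alpha<1/2$ it holds outside the window $u^2\asymp n^{1+\alpha}$, and in that window its prefactor is replaced by a Poisson functional. For Brownian motions the formula is elementary.

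\section{Introduction}

The double-sum method \cite{Pit96} gives exact tail asymptotics for many non-smooth Gaussian fields. Fields with maximum variance on a segment were treated by D\c{e}bicki, Hashorva and Ji \cite{DHJ}, and Liu \cite{Liu} passed from segments to smooth curves. The main example of \cite{Liu} is the aggregation of two independent fractional Brownian motions (fBms). For equal indices it is the case $n=2$ of
$$M_n=\sup_{|t_1|^\alpha+\dots+|t_n|^\alpha\le1}\ \sum_{i=1}^nB_\alpha^{(i)}(t_i),\qquad \pi_n(u)=\pk{M_n>u},$$
where $B_\alpha^{(i)}(t)$, $t\in\R$, are independent fBms with variance $|t|^\alpha$, $\alpha\in(0,2)$. The variance of this field is maximal on the whole boundary of the index set. By Proposition 4.2 in \cite{Liu},
\begin{equation}\label{two}
\pi_2(u)\sim C_\alpha u^{\max(4/\alpha-2,\,2/\alpha)}\Psi(u),\qquad u\to\infty,
\end{equation}
with three different expressions for $C_\alpha$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. Here and below $\varphi$, $\Phi$ and $\Psi=1-\Phi$ are the standard normal density, distribution function and tail. Later work covers sets of maximum variance of higher dimension and non-additive dependence, see \cite{CL,BDL} and the survey \cite{DHR}. In these results the dimension is fixed and $u\to\infty$.

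We ask what happens when the number of aggregated processes grows. Then $M_n$ is of order $\sqrt n$, and a result for fixed $n$ does not say at which levels it starts to apply. We determine $\pi_n(u)$ up to a factor $1+o(1)$, as $n\to\infty$, at all levels above the typical value of $M_n$. We know of no earlier result of this kind for $M_n$, even for $\alpha=1$.

Three features of the answer are not visible in \eqref{two}. First, for every $\alpha$ the tail at levels of order $\sqrt n$ is governed by the Piterbarg constant $\PP_\alpha^\gamma$, as a function of $\gamma$. Second, the cases $\alpha<1$ and $\alpha\ge1$ obey the same formula up to a critical level, which for $\alpha\in(1/2,1)$ is $u^2\asymp n^{(2-\alpha)/(2-2\alpha)}$, and they separate only there. Third, there is another critical index, $\alpha=1/2$. The crossover is described by the function $\varphi(w)+w\Phi(w)$ for $\alpha\in[1/2,1)$, and by a Poisson process for $\alpha<1/2$.

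The proofs do not use double sums. We view $M_n$ as the value of a random allocation problem, relax the constraint by a Lagrange multiplier, and analyse the gap to the relaxed value under an exponentially tilted measure, as in the theorem of Bahadur and Rao \cite{BR}. Lagrangian relaxation gives laws of large numbers and asymptotic normality for random knapsack problems \cite{MRSV,GS}, and the idea of closing the gap by exchanging nearly tied items comes from the same area \cite{Lue,DF}. We also use the change of measure of Dieker and Yakir \cite{DY}. The passage from the Laplace transform of a Gaussian supremum to its tail was made for a fixed field by Lifshits \cite{Lif}; we need a version for sequences of fields. The main work is to control the gap uniformly in $u$.

The paper is organized as follows. Section 2 states the main results and Section 3 gives three applications. The proofs are in Section 4, and two auxiliary lemmas are in the Appendix.

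\section{Tail asymptotics in growing dimension}

Fix $\alpha\in(0,2)$ and let $W(x)=\sqrt2B_\alpha(x)-|x|^\alpha$, $x\in\R$. Denote by $x^*$ its almost surely unique maximizer, and put
$$\xi=W(x^*),\qquad \tau=|x^*|^\alpha,\qquad \omega=\frac{e^{\xi}}{\int_\R e^{W(x)}dx}.$$
The Pickands constant equals $\mathcal H_\alpha=\E\omega$, see \cite{DY}. By self-similarity,
\begin{equation}\label{scal}
\sup_{x\in\R}\left(W(x)+\lambda|x|^\alpha\right)\overset{d}{=}\frac{\xi}{1-\lambda},\qquad\lambda<1.
\end{equation}
Hence the two-sided Piterbarg constant $\PP_\alpha^\gamma=\E\sup_xe^{W(x)-\gamma|x|^\alpha}$ is the value at $\beta=1/(1+\gamma)$ of
$$\PP(\beta)=\E e^{\beta\xi},\qquad \beta\in[0,1).$$
Let $\Lambda=\ln\PP$. Write $\E_\beta$ and $\Var_\beta$ for the mean and variance under $d\mathbb P_\beta=e^{\beta\xi}d\mathbb P/\PP(\beta)$, and define
\begin{equation}\label{kappa}
\kappa(\beta)=2\Lambda'(\beta)+\beta\Lambda''(\beta)-\beta\Var_\beta(\tau).
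\end{equation}
We shall see that $\kappa>0$ and that $\Lambda'$ increases from $\E\xi$ to $\infty$. Set $u_n=\sqrt{2n\E\xi}$. For $u\ge u_n$ we define $\beta$, $w$ and $z$ by
\begin{equation}\label{saddle}
2n\Lambda'(\beta)=u^2,\qquad w=\sqrt{n\kappa(\beta)},\qquad z=\beta\sqrt{n\Lambda''(\beta)},
\end{equation}
and we put
$$\Theta_n(u)=u^{-1}\PP(\beta)^ne^{-\beta u^2/2}\,e^{z^2/2}\Psi(z).$$
The relation $\asymp$ means that the ratio lies between positive constants depending only on $\alpha$.

\begin{prop}\label{Pw}
For $n\ge1$ and $u\ge u_n$,
$$w^2\asymp\begin{cases}n(u^2/n)^{2-2/\alpha},&\alpha>1/2,\\ n(u^2/n)^{-2}\ln(2+u^2/n),&\alpha=1/2,\\ n(u^2/n)^{-1/\alpha},&\alpha<1/2.\end{cases}$$
\end{prop}

$\diamond$ \underline{Case 1.} $\alpha\ge1/2$.

\begin{theo}\label{T1}
If $\alpha\in[1/2,2)$, then, as $n\to\infty$, uniformly in $u\in[u_n,\infty)$,
\begin{equation}\label{main}
\pi_n(u)\sim\bigl(\varphi(w)+w\Phi(w)\bigr)\Theta_n(u).
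\end{equation}
\end{theo}

$\diamond$ \underline{Case 2.} $\alpha<1/2$.

We need one more functional. Consider a finite or countable family of pairs $(t_i,W_i)$, where $t_i\in\R$ and $W_i$ is a path with maximizer $x_i^*$. A \emph{move} of coordinate $i$ to $x$ has \emph{cost} and \emph{displacement}
$$R_i(x)=W_i(x_i^*)-W_i(x)\ge0,\qquad d_i(x)=|t_i+x|^\alpha-|t_i+x_i^*|^\alpha.$$
With the infimum taken over moves of finitely many coordinates, and $\inf\emptyset=\infty$, let
\begin{equation}\label{G}
G(y)=\inf\Bigl\{\sum_iR_i(x_i)+y-\sum_id_i(x_i):\ \sum_id_i(x_i)\le y\Bigr\},\qquad y\in\R.
\end{equation}
Write $G_\nu$ for $G$ when the pairs form a Poisson process with intensity $\nu\,\omega\,dt\,d\mathbb P$, and set
$$\KK_\alpha(\nu)=\frac1{\sqrt{2\pi}}\int_\R\E e^{-G_\nu(y)}dy.$$

\begin{theo}\label{T2}
Let $\alpha\in(0,1/2)$, $n\to\infty$ and $u=u(n)\ge u_n$, and suppose that $u^2/n^{1+\alpha}\to x\in[0,\infty]$.\\
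If $x\in\{0,\infty\}$, then \eqref{main} holds.\\
If $x\in(0,\infty)$, then
$$\pi_n(u)\sim\KK_\alpha(\nu)\Theta_n(u),\qquad \nu=\frac{(2/(\alpha x))^{1/\alpha}}{2\Gamma(1+1/\alpha)\mathcal H_\alpha},$$
and $\KK_\alpha(\nu)\in(0,\infty)$.
\end{theo}

\begin{remarks}\rm
i) The prefactor in \eqref{main} is equivalent to $w$ when $w\to\infty$, and tends to $1/\sqrt{2\pi}$ when $w\to0$. For $\alpha\ge1$ only the first regime occurs. For $\alpha<1$ the change takes place when $u^2$ is of order
$$n^{\frac{2-\alpha}{2-2\alpha}}\quad(1/2<\alpha<1),\qquad n^{3/2}\sqrt{\ln n}\quad(\alpha=1/2),\qquad n^{1+\alpha}\quad(\alpha<1/2).$$
ii) For fixed $n$ and $u\to\infty$, the right side of \eqref{main} has order $u^{2n/\alpha-2}\Psi(u)$ if $\alpha\le1$ and $u^{2(n-1)/\alpha}\Psi(u)$ if $\alpha\ge1$. This agrees with \eqref{two}. The theorems require $n\to\infty$ and do not give the constants for fixed $n$.
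\end{remarks}

\section{Applications}

The first statement shows that $u_n$ is the typical value of $M_n$.

\begin{prop}\label{Pclt}
For $\alpha\in(0,2)$, $M_n-u_n$ converges in distribution to a centered normal variable with variance $\Var(\xi)/(2\E\xi)$.
\end{prop}

\begin{prop}\label{Pld}
Let $\alpha\in(0,2)$, $x>\sqrt{2\E\xi}$ and $2\Lambda'(\beta)=x^2$. Then, as $n\to\infty$,
$$\pi_n(x\sqrt n)\sim\frac1{\beta x}\sqrt{\frac{\kappa(\beta)}{2\pi n\Lambda''(\beta)}}\;\exp\Bigl(-n\sup_{\gamma>0}\Bigl(\frac{x^2}{2(1+\gamma)}-\ln\PP_\alpha^\gamma\Bigr)\Bigr).$$
\end{prop}

\begin{prop}\label{Pbm}
Let $\alpha=1$ and $n\to\infty$. Then $M_n-\sqrt{3n}$ converges in distribution to $N(0,5/12)$. Uniformly in $u\ge\sqrt{3n}$,
$$\pi_n(u)\sim\sqrt{1-\beta}\,\Bigl(\frac2{(1-\beta)(2-\beta)}\Bigr)^ne^{-\beta u^2/2+z^2/2}\Psi(z),$$
where $\beta\in[0,1)$ and $z\ge0$ are given by
$$\frac1{1-\beta}+\frac1{2-\beta}=\frac{u^2}{2n},\qquad z^2=\frac{n\beta^2}{(1-\beta)^2}+\frac{n\beta^2}{(2-\beta)^2}.$$
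If in addition $u/n\to\infty$, then
$$\pi_n(u)\sim\frac{4\sqrt{\pi n}}{(n-1)!}\,u^{2n-2}\Psi(u).$$
\end{prop}

\section{Proofs}

In this section $\e=1-\beta$. The positive constants $c,C$ may change between occurrences, and they never depend on $n$, $\beta$ or $t$. We use the following standard facts; see \cite{Bog} for (G2) and (G3).

\begin{itemize}
\item[(G1)] For continuous deterministic $g$, the process $W+g$ has almost surely at most one maximizer \cite[Lemma 2.6]{KP}.
\item[(G2)] By the spectral representation, every $g$ in the Sobolev space $H^{(1+\alpha)/2}(\R)$ with $g(0)=0$ lies in the Cameron--Martin space of $\sqrt2B_\alpha$, and $\|g\|_{CM}\le C\|g\|_{H^{(1+\alpha)/2}}$.
\item[(G3)] Consider the space of continuous $f$ with $f(0)=0$ and $f(x)=o(|x|^\alpha)$ at infinity, normed by $\sup|f(x)|/(1+|x|^\alpha)$. The Cameron--Martin space is dense in it by (G2), so $\sqrt2B_\alpha$ charges every nonempty open set.
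\item[(G4)] Let $\varrho=\sup\{|x|:\sqrt2B_\alpha(x)\ge|x|^\alpha/4\}$. The Borell--TIS inequality on dyadic intervals gives $\pk{\varrho\ge r}\le Ce^{-cr^\alpha}$. Moreover $W(x)<-\frac34|x|^\alpha$ for $|x|>\varrho$, so $|x^*|\le\varrho$.
\end{itemize}

For $t\in\R$ put
$$V_t=V_t(W)=\omega e^{-\e(\xi-W(-t))}=\frac{e^{\beta\xi+\e W(-t)}}{\int e^{W}}.$$
For bounded continuous $g$ we have
\begin{equation}\label{lip}
|\ln V_t(W+g)-\ln V_t(W)|\le2\|g\|_\infty.
\end{equation}

\begin{lem}\label{L1}
i) For measurable $F\ge0$,
\begin{equation}\label{shift}
\E\bigl(e^{\beta\xi}F(W)\bigr)=\int_\R\E\bigl(V_t\,F(W(\cdot-t)-W(-t))\bigr)dt.
\end{equation}
There is $c_0>0$ such that $\|V_t\|_{L^4}\le Cv_t$, where $v_t=e^{-c_0\e|t|^\alpha}$. The family $\{\ln V_t:\beta\in[0,1),\ |t|\le6\e^{-1/\alpha}\}$ is tight.\\
ii) $\PP\asymp\e^{-1/\alpha}$, $\Lambda'\asymp\e^{-1}$, $\Lambda''\asymp\e^{-2}$ and $|\Lambda'''|\le C\e^{-3}$. As $\e\to0$,
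$$\e^{1/\alpha}\PP\to2\Gamma(1+1/\alpha)\mathcal H_\alpha,\qquad \e\Lambda'\to1/\alpha.$$
iii) Under $\mathbb P_\beta$ the variable $\e\tau$ has a density bounded by $Cy^{1/\alpha-1}e^{-cy}$, $y>0$.
\end{lem}

{\bf Proof.} i) Comparing means and covariances shows that under $e^{W(t)}d\mathbb P$ the process $W$ has the law of $W(\cdot-t)-W(-t)$. Inserting $1=\int e^{W(t)}dt/\int e^W$ on the left of \eqref{shift} gives the identity; this is the argument of \cite{DY}.

If $x^*\in[k,k+1]$, then $\ln\omega$ is at most the oscillation of $W$ on $[k,k+2]$. By (G4) and the Cauchy--Schwarz inequality,
$$\E\omega^p\le\sum_{k\in\mathbb Z}C_p\exp\bigl(C_p|k|^{(\alpha-1)_+}-c|k|^\alpha\bigr)<\infty,\qquad p\ge1.$$
Always $V_t\le\omega$, and $V_t\le\omega e^{-3\e|t|^\alpha/4}$ on $\{\varrho<|t|\}$. This gives the $L^4$ bound. Tightness holds because $\e W(-t)$ has bounded mean and variance in the stated range.

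ii) Take $F=1$ and $t=\e^{-1/\alpha}s$. As $\e\to0$, $\e W(-t)\to-|s|^\alpha$ in probability, so dominated convergence gives $\e^{1/\alpha}\PP\to\E\omega\int e^{-|s|^\alpha}ds$. Hence
$$\E_\beta e^{x\e\xi}=\PP(\beta+x\e)/\PP(\beta)\to(1-x)^{-1/\alpha},\qquad |x|<1,$$
and the cumulants $\e^j\Lambda^{(j)}$ tend to those of a gamma law. On compact subsets of $[0,1)$ all the functions are continuous, and $\PP,\Lambda',\Lambda''$ are positive.

iii) Substituting $s=t+x^*$ in \eqref{shift} shows that under $\mathbb P_\beta$ the maximizer has density
$$\PP^{-1}\E\bigl(\omega e^{-\e(\xi-W(x^*-s))}\bigr),\qquad s\in\R.$$
On $\{\varrho<|s|/2\}$ we have $W(x^*-s)\le-\frac34|s/2|^\alpha$. So this density is at most $C\e^{1/\alpha}e^{-c\e|s|^\alpha}$, which proves the claim. \QED

By \eqref{shift}, a path with law $\mathbb P_\beta$ can be generated as $Z=W(\cdot-t)-W(-t)$, where the pair $(t,W)$ has the law
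$$Q_\beta=\PP^{-1}V_t\,dt\,d\mathbb P.$$
We write $\E_\beta$ for expectation under $Q_\beta$ and its products as well. There $\tau=|t+x^*|^\alpha$ refers to the path $Z$.

The next lemma describes how the maximizer responds to a change of the multiplier. Put
$$a_t=(1+|t|)^{\alpha-1},\qquad h(x)=\frac{|t+x|^\alpha-|t|^\alpha}{a_t}.$$
Then $|h(x)|\le C(1+|x|)^2$. For $\alpha\ge1$ this follows from the mean value theorem. For $\alpha<1$, use that theorem when $|t|\ge\max(1,2|x|)$, and $a_t|h(x)|\le|x|^\alpha$ otherwise. Fix a smooth $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$ and write $h_r=h\chi(\cdot/r)$.

\begin{lem}\label{L2}
There are $\delta\in(0,1/4)$ and numbers $k_t=k_t(\beta)\in[0,Cv_t]$ with the following property. Let $K,q\ge1$ and $\mu\ne0$. Let $g$ be continuous, with $|g|\le|h|$, $g=h$ on $[-|\mu|^{-\delta},|\mu|^{-\delta}]$ and
\begin{equation}\label{dom}
|\mu g(x)|\le\tfrac14|x|^\alpha+K(1+|\mu|^q),\qquad x\in\R.
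\end{equation}
Let $x^\mu$ maximize $W+\mu g$, and put $J=g(x^\mu)-g(x^*)$. Then, with $p=4q/\alpha$ and $C$ depending only on $\alpha,K,q$,
\begin{equation}\label{resp}
|\E(V_tJ)-k_t\mu|\le Cv_t\bigl(|\mu|^{5/4}+|\mu|^p\bigr),\qquad \E(V_tJ^2)\le Cv_t\bigl(|\mu|+|\mu|^p\bigr).
\end{equation}
Moreover, $k_t\ge c$ for $3\le t\le6\e^{-1/\alpha}$.
\end{lem}

{\bf Proof.} Comparing the two maximizers gives $\mu J\ge0$. Since $W+\mu g$ vanishes at $0$, (G4) and \eqref{dom} give
\begin{equation}\label{loc}
|x^\mu|^\alpha\le\max\bigl(\varrho^\alpha,2K(1+|\mu|^q)\bigr).
\end{equation}
This implies \eqref{resp} for $|\mu|$ bounded away from $0$, whatever the choice of $k_t\in[0,Cv_t]$. It remains to treat small $\mu$.

\underline{Truncated perturbations.} There is $j\ge1$ such that
$$\|h_r\|_\infty+\|h_r\|_{CM}\le N_r:=Cr^j,\qquad r\ge1,\ t\in\R.$$
Indeed, if $|t|>4r$, then $h'$ and $h''$ are bounded by $C$ on $[-2r,2r]$. If $|t|\le4r$, then $1/a_t\le5r$. In that case we use that $|x|^\alpha$ lies in $H^{(1+\alpha)/2}$ near $0$, because $(1+\alpha)/2<\alpha+1/2$, and has polynomially bounded derivatives away from $0$. In both cases (G2) applies.

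Let $|\mu|N_r\le1$, and let $x_r^\mu$ and $J_r(\mu)$ correspond to $g=h_r$. The Cameron--Martin density of the shift $\mu h_r$ is $\mathcal L_\mu=\exp(\mu\hat h_r-\mu^2\|h_r\|_{CM}^2/2)$, where $\hat h_r$ is centered normal with variance $\|h_r\|_{CM}^2$. As $J_r(\mu)$ has constant sign,
$$\E|J_r(\mu)|=\bigl|\E\bigl((\mathcal L_\mu-1)h_r(x^*)\bigr)\bigr|\le C|\mu|N_r^2.$$
Since $|J_r(\mu)|\le2N_r$, we get $\|\mu J_r(\pm\mu)\|_{L^2}\le C(|\mu|N_r)^{3/2}$. With $\langle h_r\rangle=\int h_re^W/\int e^W$,
\begin{align*}
&0\le\sup(W-\mu h_r)-\xi+\mu h_r(x^*)\le|\mu J_r(-\mu)|,\\
&\Bigl|\ln\int e^{W-\mu h_r}-\ln\int e^W+\mu\langle h_r\rangle\Bigr|\le\mu^2N_r^2.
\end{align*}
Together with \eqref{lip} these bounds give
$$\Bigl\|\frac{V_t(W-\mu h_r)}{V_t(W)}\mathcal L_\mu-1-\mu U_r\Bigr\|_{L^2}\le C(|\mu|N_r)^{3/2},$$
where $U_r=\hat h_r+\langle h_r\rangle-\beta h_r(x^*)-\e h_r(-t)$.

Let $f$ be $h$ or $h|h|$, so that $\|V_tf(x^*)\|_{L^2}\le Cv_t$. By the Cameron--Martin formula,
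$$A_r(\mu):=\E\bigl(V_t(f(x_r^\mu)-f(x^*))\bigr)=\E\bigl(f(x^*)(V_t(W-\mu h_r)\mathcal L_\mu-V_t(W))\bigr).$$
So $k^{f,r}=\E(V_tf(x^*)U_r)$ satisfies
\begin{equation}\label{Ar}
|A_r(\mu)-\mu k^{f,r}|\le Cv_t(|\mu|N_r)^{3/2},\qquad |k^{f,r}|\le Cv_tN_r.
\end{equation}

\underline{Removing the truncation.} Let $r$ be large, $r'\in[r,2r]$ and $|\mu|N_{2r}\le1$. On $\{\varrho\le r\}$ both $x_r^\mu$ and $x_{r'}^\mu$ lie in $[-r,r]$, and hence they coincide. By (G4), \eqref{loc} and H\"older's inequality,
$$|A_r(\mu)-A_{r'}(\mu)|\le Cv_te^{-c_1r^\alpha}$$
for some $c_1>0$. Taking $\mu=e^{-c_1r^\alpha/2}$ in \eqref{Ar} gives $|k^{f,r}-k^{f,r'}|\le Cv_te^{-cr^\alpha}$. Thus $k^f=\lim_{r\to\infty}k^{f,r}$ exists, and
$$|k^f|\le Cv_t,\qquad |k^f-k^{f,r}|\le Cv_te^{-cr^\alpha}.$$

Set $k_t=k^h$, $\delta=1/(6j)$ and $r=|\mu|^{-\delta}$. Then $(|\mu|N_r)^{3/2}\le C|\mu|^{5/4}$. For small $\mu$, \eqref{loc} shows that $x^\mu=x_r^\mu\in[-r,r]$ on $\{\varrho\le r\}$. The complement of this event contributes at most $Cv_te^{-cr^\alpha}$ to each expectation. So \eqref{Ar} with $f=h$ gives the first bound in \eqref{resp}, and $k_t\ge0$ because $\mu J\ge0$. The second bound follows from \eqref{Ar} with $f=h|h|$, the constant sign of $J$, and the inequality $(a-b)^2\le2(a|a|-b|b|)$ for $a\ge b$.

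\underline{Positivity.} Let $3\le t\le6\e^{-1/\alpha}$. There is $c_2>0$ such that $h\ge c_2$ on $[1,2]$ and $h\le-c_2$ on $[-2,-1]$. Fix a smooth odd function $\psi$ with compact support, $|\psi|\le1$ and $\psi=1$ on $[1,2]$. By (G2) we can write $W=\widetilde W+\mathcal N\psi$, where $\mathcal N$ is a non-degenerate normal variable independent of $\widetilde W$.

Choose $\mathcal N_0=\mathcal N_0(\widetilde W)$ so that $W^0=\widetilde W+\mathcal N_0\psi$ has equal maxima on $[1,2]$ and $[-2,-1]$. By (G3), with positive probability the maxima of $W$ on these intervals differ by less than $1$, and both exceed the supremum elsewhere by more than $10$. In that case the common maximum of $W^0$ exceeds its supremum elsewhere by more than $9$. The variables $\ln V_t(W^0)$ are tight, by \eqref{lip} and Lemma \ref{L1}. So the event that $W^0$ has this margin, $|\mathcal N_0|\le C$ and $V_t(W^0)\ge c$ has probability at least $c$. This event depends only on $\widetilde W$.

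Take $\mu>0$ small and $g=h_r$ with $r=\mu^{-\delta}$. Intersecting the last event with $\{\mathcal N_0-c_2\mu<\mathcal N<\mathcal N_0\}$ leaves probability at least $c\mu$. On the intersection $x^*\in[-2,-1]$, $x^\mu\in[1,2]$ and $V_t\ge c$. Hence $\E(V_tJ)\ge c\mu$, and letting $\mu\to0$ gives $k_t\ge c$. \QED

For a pair $(t,W)$ with cost $R$ and displacement $d$, and for $\lambda<1$, let
$$\zeta(\lambda)=\sup_x(\lambda d(x)-R(x)),$$
and let $\Delta(\lambda)$ be the displacement at the leftmost maximizer. The function $\zeta$ is convex, $\Delta$ is non-decreasing, and
$$0\le\zeta(\lambda)=\int_0^\lambda\Delta(l)dl\le\lambda\Delta(\lambda).$$
Put $m_j=\e^{1/\alpha}\int a_t^jv_tdt$ and $\ell=m_3/m_2$. Direct integration gives
\begin{equation}\label{m2}
m_2\asymp\e^{2/\alpha-2}\ \ (\alpha>\tfrac12),\qquad m_2\asymp\e^2\ln(e/\e)\ \ (\alpha=\tfrac12),\qquad m_2\asymp\e^{1/\alpha}\ \ (\alpha<\tfrac12).
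\end{equation}
For $\alpha\ge1$ we have $\ell\asymp\e^{1/\alpha-1}$ and $m_j\asymp\ell^j$ for each fixed $j\ge0$. For $\alpha<1$ we have $\ell\le1$. For $\alpha\in[1/2,1)$ we also have $\ell\to0$ as $\e\to0$, because $\int a_t^2dt=\infty$ and $a_t\to0$.

\begin{lem}\label{L3}
i) $\E_\beta\tau=\Lambda'$ and $\kappa=\PP^{-1}\int a_t^2k_tdt\asymp m_2$.\\
ii) If $|\lambda|\le1/16$ and $|\lambda|\ell\le1$, then
\begin{equation}\label{mom}
|\E_\beta\Delta(\lambda)-\kappa\lambda|\le C\kappa|\lambda|(|\lambda|\ell)^{1/4},\qquad \E_\beta\Delta(\lambda)^2\le C\kappa\ell|\lambda|.
\end{equation}
iii) If $\beta$ is increased by $o(\e)$, then each of $\PP$, $\Lambda'$, $\Lambda''$, $2\Lambda'+\beta\Lambda''$ and $\kappa$ changes by a factor $1+o(1)$.
\end{lem}

{\bf Proof.} Let $\tilde\kappa=\PP^{-1}\int a_t^2k_tdt$. The bounds on $k_t$ give $\tilde\kappa\asymp m_2$. We apply Lemma \ref{L2} with $g=h$ and $\mu=\lambda a_t$, so that $\Delta(\lambda)=a_tJ$. For $\alpha\le1$, condition \eqref{dom} holds because $|\mu h(x)|\le|\lambda||x|^\alpha$. For $\alpha>1$ it follows from $|\mu h(x)|\le2|\mu x|+|x|^\alpha/8$ and Young's inequality. Integrating \eqref{resp} gives
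$$|\E_\beta\Delta(\lambda)-\tilde\kappa\lambda|\le C(|\lambda|^{5/4}m_{9/4}+|\lambda|^pm_{p+1}),\qquad \E_\beta\Delta(\lambda)^2\le C(|\lambda|m_3+|\lambda|^pm_{p+2}).$$
H\"older's inequality gives $m_{9/4}\le m_2\ell^{1/4}$. For the terms with $p$, use $m_j\asymp\ell^j$ if $\alpha\ge1$, and $m_{p+2}\le m_{p+1}\le m_3$ if $\alpha<1$. This proves \eqref{mom} with $\tilde\kappa$ in place of $\kappa$.

Now fix $\beta>0$ and let $\lambda\to0$. Then $\E_\beta\zeta(\lambda)=\tilde\kappa\lambda^2/2+o(\lambda^2)$ and $\E_\beta\zeta(\lambda)^2=O(|\lambda|^3)$. We have
$$\lambda\tau+\zeta(\lambda)=\sup_s(Z(s)+\lambda|s|^\alpha)-\sup_sZ(s),$$
so \eqref{scal} gives
$$\ln\E_\beta e^{\beta(\lambda\tau+\zeta(\lambda))}=\Lambda\Bigl(\frac\beta{1-\lambda}\Bigr)-\Lambda(\beta).$$
By convexity, $|\lambda\tau+\zeta(\lambda)|\le2|\lambda|\sup_s(Z(s)+|s|^\alpha/2)$. The last supremum has an exponential moment, by \eqref{scal} and H\"older's inequality. We may therefore expand both sides to second order, and we obtain
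$$\E_\beta\tau=\Lambda',\qquad \tilde\kappa+\beta\Var_\beta\tau=2\Lambda'+\beta\Lambda''.$$
For $\beta=0$ the same identities follow from $\E_0(\lambda\tau+\zeta(\lambda))=\lambda\E\xi/(1-\lambda)$. Thus $\tilde\kappa=\kappa$, which proves i) and ii).

For the first four functions, iii) follows from Lemma \ref{L1} ii). The function $\PP\kappa$ is the limit, as $\lambda\downarrow0$, of
$$2\lambda^{-2}\,\E\Bigl(e^{\beta\xi}\bigl(\sup_x(W(x)+\lambda|x|^\alpha)-\xi-\lambda\tau\bigr)\Bigr).$$
Hence $\ln(\PP\kappa)$ is convex and non-decreasing in $\beta$. By \eqref{m2} its increment over $[\beta,\beta+\e/2]$ is bounded. So its increment over $[\beta,\beta+o(\e)]$ is $o(1)$. \QED

{\bf Proof of Proposition \ref{Pw}.} By Lemma \ref{L1} ii) we have $\e\asymp n/u^2$. Now apply $\kappa\asymp m_2$ and \eqref{m2}. \QED

We turn to the Laplace transform of $M_n$. Let $n\to\infty$ and $\beta=\beta_n\in[0,1)$, with $u$ and $w$ given by \eqref{saddle}. Call the sequence \emph{regular} if
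$$w\to w_0\in[0,\infty]\qquad\text{and}\qquad\nu_n:=n/\PP\to\nu\in[0,\infty].$$
If $\alpha<1/2$, then $\nu_n\asymp w^2$ by \eqref{m2}. If $w_0<\infty$, then $\alpha<1$ and $\e\to0$, and if moreover $\alpha\ge1/2$, then $\nu=0$. Put $\KK_n=\KK_\alpha(\nu)$ if $\alpha<1/2$ and $\nu\in(0,\infty)$, and $\KK_n=\varphi(w)+w\Phi(w)$ otherwise.

\begin{lem}\label{L4}
Along a regular sequence, $\KK_n\in(0,\infty)$ and
$$\E e^{\beta uM_n}\sim\frac{\KK_n}{\sqrt{n(2\Lambda'+\beta\Lambda'')}}\,\PP^ne^{\beta u^2/2}.$$
\end{lem}

{\bf Proof.} Let $(t_i,W_i)$, $i\le n$, be independent with law $Q_\beta$. Let $Z_i$ be the corresponding paths, define $G$ by \eqref{G}, and put $D=u^2/2-\sum_i\tau_i$. Substituting $s_i=t_i+x_i$ gives
$$\sup_{\sum|s_i|^\alpha\le u^2/2}\ \sum_i\bigl(Z_i(s_i)+|s_i|^\alpha\bigr)=\sum_i\sup Z_i+\frac{u^2}2-G(D).$$
For untilted paths the left side has the law of $uM_n$, by self-similarity. Therefore
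$$\E e^{\beta uM_n}=\PP^ne^{\beta u^2/2}\,\E_\beta e^{-\beta G(D)}.$$
The variable $D$ is centered by Lemma \ref{L3}. By Lemmas \ref{L1} iii) and \ref{A1}, its standard deviation satisfies $b\asymp\sqrt n/\e$, and its density is $b^{-1}(\varphi(y/b)+o(1))$ uniformly in $y$. By \eqref{kappa}, $w^2+\beta b^2=n(2\Lambda'+\beta\Lambda'')\asymp b^2$. So we have to show that
\begin{equation}\label{goal}
\E_\beta e^{-\beta G(D)}\sim\frac{\KK_n}{\sqrt{w^2+\beta b^2}}.
\end{equation}

Split the indices into two halves $I_1,I_2$, whose sizes differ by at most one. The sum of the $\tau_i$ over either half has density at most $C/b$. Hence, if a random function $F\ge0$ is determined by one half,
\begin{equation}\label{half}
\E_\beta F(D)\le\frac Cb\int_\R\E_\beta F(y)dy.
\end{equation}
Call an event \emph{negligible} if it is contained in a union of two events of probability $o(1)$, each determined by one half. By \eqref{half}, for fixed $L$ its intersection with $\{|D|\le L(1+w)\}$ has probability $o((1+w)/b)$.

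The slack $y-\sum d_i$ in \eqref{G} is non-negative, so
\begin{equation}\label{dual}
G(y)\ge\lambda y-\sum_i\zeta_i(\lambda),\qquad\lambda<1.
\end{equation}
Take $\lambda_*=1/(16+w)$. We have $\ell\le1$ for $\alpha<1$ and $\ell\asymp w/\sqrt n$ for $\alpha\ge1$, so \eqref{mom} applies at $\pm\lambda_*$ for large $n$. It shows that $S_k=\sum_{i\in I_k}(\zeta_i(\lambda_*)+\zeta_i(-\lambda_*))$ is bounded in $L^2$. For $\beta\ge1/2$, \eqref{dual} gives
$$e^{-\beta G(y)}\le\sum_{k=1}^2\min\bigl(1,e^{S_k-\lambda_*|y|/2}\bigr),$$
and each summand has mean at most $C(\lambda_*y)^{-2}$. By \eqref{half},
\begin{equation}\label{tail}
\E_\beta\bigl(e^{-\beta G(D)};\,|D|>L(1+w)\bigr)\le\frac{C(1+w)}{Lb},\qquad L\ge1.
\end{equation}
For $\beta<1/2$ we have $w\asymp b$, and \eqref{tail} follows from Chebyshev's inequality.

\medskip
\underline{Case $w_0=\infty$.} Here $\ell=o(w)$. By \eqref{mom}, for each $l\in\R$,
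$$Y_k(l):=w^{-1}\sum_{i\in I_k}\Delta_i(l/w)\to l/2\quad\text{in }L^2.$$
By monotonicity the convergence is locally uniform in probability. Fix $L,A\ge1$ and $\eta\in(0,1/2)$. Passing to a subsequence, we assume that either $\ell\to0$ or $\ell$ is bounded away from $0$. Consider the following conditions, for $k=1,2$.
\begin{itemize}
\item[(a)] $|Y_k(l)-l/2|\le\eta/10$ for $|l|\le L+1$.
\item[(b)] $w^{-1}\sum_{i\in I_k}|\Delta_i(l/w)|1_{\{|\Delta_i(l/w)|>A\ell\}}\le\eta/10$ for $l\in\eta\mathbb Z$, $|l|\le L+1$.
\item[(c)] Either $A\ell\le\eta$, or some coordinate $i_0\in I_1$ can realize every displacement in $[0,A\ell]$ at cost at most $\eta$.
\end{itemize}
Condition (a) fails with probability $o(1)$. By \eqref{mom} the sum in (b) has mean at most $C|l|/A$, so (b) fails with probability at most $C_{L,\eta}/A$.

Condition (c) also fails with probability $o(1)$. This is clear if $\ell\to0$, so let $\ell$ be bounded below. By (G3), for each $A'>1$ the event $\Omega=\{|x^*|<1,\ R<\eta\text{ on }[-A',A']\}$ has positive probability. By tightness of $\ln V_t$, $\E(V_t;\Omega)$ is bounded below for $|t|\le6\e^{-1/\alpha}$. On $\Omega$, for $t\ge3$, every displacement in $[0,(t+A')^\alpha-(t+1)^\alpha]$ is available at cost less than $\eta$.

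If $\alpha\ge1$ and $A'$ is large, this interval contains $[0,A\ell]$ for $t\in[3\e^{-1/\alpha},6\e^{-1/\alpha}]$. So each coordinate qualifies with probability bounded below. If $\alpha<1$, we use $t\in[3,6]$, and each coordinate qualifies with probability at least a constant times $\e^{1/\alpha}$. Since $\ell$ is bounded below, either $\alpha<1/2$ or $\e$ is bounded below. In both cases $n\e^{1/\alpha}\to\infty$, which proves the claim.

We show that (a)--(c) imply, for large $n$,
\begin{equation}\label{par}
\sup_{|y|\le L}|G(wy)-y^2/2|\le CL\eta.
\end{equation}
Put $Y=Y_1+Y_2$, so that $\sum_i\zeta_i(l/w)=\int_0^lY$. The lower bound on $G$ is \eqref{dual} with $\lambda=y/w$.

For the upper bound choose $l\in\eta\mathbb Z$ with $ly\ge0$ and $|y|+\eta\le|l|\le|y|+2\eta$. The moves that define $\Delta_i(l/w)$ have total cost
$$lY(l)-\int_0^lY\le y^2/2+CL\eta,$$
and all their displacements have the sign of $l$. Discard the moves with $|\Delta_i(l/w)|>A\ell$ and the move of $i_0$. The others have total absolute displacement at least $(|l|-2\eta/5)w-A\ell\ge|y|w$. Making them one at a time, we can stop with total displacement in $[wy-A\ell,wy]$. As costs are non-negative, the cost so far is at most $y^2/2+CL\eta$. By (c), the remainder can be left as slack or supplied by $i_0$, at a further cost of at most $\eta$. This proves \eqref{par}.

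By \eqref{half} and \eqref{par},
$$\limsup_{n\to\infty}\frac bw\,\E_\beta\Bigl(\bigl|e^{-\beta G(D)}-e^{-\beta D^2/(2w^2)}\bigr|;\,|D|\le Lw\Bigr)\le CL^2\eta+\frac{C_{L,\eta}}A.$$
Let $A\to\infty$, $\eta\to0$ and $L\to\infty$ in this order. Using \eqref{tail} and the density of $D$, we get
$$\frac bw\,\E_\beta e^{-\beta G(D)}=\int_\R e^{-\beta y^2/2}\varphi(wy/b)dy+o(1)=\frac b{\sqrt{w^2+\beta b^2}}+o(1).$$
This is \eqref{goal}.

\medskip
\underline{Case $w_0<\infty$.} Now $\alpha<1$, $\beta\to1$, $\nu<\infty$ and $\sqrt{w^2+\beta b^2}\sim b\to\infty$. Let $T_n\to\infty$ slowly, with $T_n\le\ln n$, and with $T_n\nu_n\to0$ if $\nu=0$. Call coordinate $i$ \emph{near} if $|t_i|\le T_n$, and \emph{far} otherwise. The pairs have intensity $\nu_nV_t\,dt\,d\mathbb P$. By Lemma \ref{L3} i),
$$\nu_n\int_{|t|>T_n}a_t^2k_tdt\to w_1^2,\qquad\text{where}\quad w_1=\begin{cases}w_0,&\nu=0,\\0,&\nu>0.\end{cases}$$
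For $\nu>0$ we used that $\alpha<1/2$, so that $\int a_t^2dt<\infty$.

We now need multipliers of arbitrary size, so we truncate. For a far coordinate, replace $h$ by $g=h_{r(t)}$, $r(t)=a_t^{-1/4}$, in the displacement $d(x)=a_t(h(x)-h(x^*))$. Denote the resulting $\zeta,\Delta$ by $\tilde\zeta,\tilde\Delta$. For fixed $\lambda\ne0$, $\mu=\lambda a_t$ and large $n$, we have $\|\mu g\|_\infty\le1$ and $r(t)\ge|\mu|^{-\delta}$. So \eqref{resp} applies. It shows that the sum of $\tilde\Delta_i(\lambda)$ over the far coordinates of either half has mean $\lambda w_1^2/2+o(1)$ and variance $O(a_{T_n}w^2)=o(1)$. By monotonicity, the corresponding sum of $\tilde\zeta_i(\lambda)$ tends in probability to $\lambda^2w_1^2/4$.

The expected number of far coordinates with $\varrho_i>r(t_i)$ is at most $C\nu_n\int_{|t|>T_n}e^{-cr(t)^\alpha}dt$, which tends to $0$. Suppose there are none. Then a far move to $|x|>r(t_i)$ costs at least $\frac34r(T_n)^\alpha$, which tends to $\infty$. For all other far moves, including those that define $\tilde\Delta_i(\lambda)$, the true and the truncated displacements agree.

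Write $R^f$ and $d^f$ for the total cost and displacement of a choice of far moves. For fixed $K$ and a fixed finite set of values of $\lambda$, we conclude that outside a negligible event:
\begin{itemize}
\item[(d)] every choice with $R^f\le K$ satisfies $R^f\ge\lambda d^f-\lambda^2w_1^2/2-o(1)$;
\item[(e)] some choice has $d^f=\lambda w_1^2+o(1)$ and $R^f=\lambda^2w_1^2/2+o(1)$.
\end{itemize}

Suppose first that $\nu=0$. Then the presence of a near coordinate is a negligible event. Put
$$G_*(y)=\sup_{\lambda\le1}\bigl(\lambda y-\lambda^2w_0^2/2\bigr).$$
As in \eqref{dual}, (d) gives $G(y)\ge\min(K,\lambda y-\lambda^2w_0^2/2-o(1))$ for $\lambda\le1$. If $w_0>0$, then (e), with $\lambda$ slightly below $\min(1,y/w_0^2)$, gives the matching upper bound. If $w_0=0$, use $G(y)\le y$ for $y\ge0$.

On a compact subset of $\R\setminus\{0\}$, finitely many $\lambda$ suffice for any given accuracy. So $e^{-\beta G}\to e^{-G_*}$ uniformly on such sets, outside negligible events. With \eqref{tail} we obtain
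$$b\,\E_\beta e^{-\beta G(D)}\to\varphi(0)\int_\R e^{-G_*(y)}dy=\varphi(w_0)+w_0\Phi(w_0).$$
For the last equality note that $G_*(y)=y-w_0^2/2$ for $y\ge w_0^2$, and $G_*(y)=y^2/(2w_0^2)$ for $y<w_0^2$, read as $\infty$ if $w_0=0$.

Suppose now that $\nu>0$. Let $G^0$ be \eqref{G} for the near coordinates alone. Given $K$ and $\eta>0$, (d) with a large positive and a large negative $\lambda$ shows that $R^f\le K$ implies $|d^f|\le\eta$. Cancelling the far moves gives, outside a negligible event,
\begin{equation}\label{sand}
\min\bigl(K,G^0(y+\eta)-2\eta\bigr)\le G(y)\le G^0(y),\qquad y\in\R.
\end{equation}
On bounded ranges of $t$ we have $V_t\to\omega$ in $L^1(dt\,d\mathbb P)$. So, if $T_n$ grows slowly enough, the near pairs are within total variation distance $o(1)$ of the Poisson process of Section 2, restricted to $|t|\le T_n$. The functionals \eqref{G} of these restrictions decrease to $G_\nu$.

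A coordinate is near with probability $O(T_n/n)$, and $\E_\beta(\e\tau)^4\le C$. By H\"older's inequality,
$$\E_\beta\sum_{\rm near}(1+\e\tau_i)\le Cn^{1/4}T_n^{3/4}.$$
Hence this sum is at most $n^{1/3}$ outside a negligible event. Given the near pairs, the remaining $\e\tau_i$ are independent and identically distributed, with a density bounded as in Lemma \ref{L1} iii). The conditioning changes their mean by $o(n^{-1/2})$ and their variance by $o(1)$. So by Lemma \ref{A1}, when the sum is at most $n^{1/3}$, the conditional density of $D$ is $(\varphi(0)+o(1))/b$ on $[-L,L]$. Therefore, for $\eta\ge0$,
$$b\,\E_\beta\bigl(e^{-\beta G^0(D+\eta)};\,|D|\le L\bigr)\to\varphi(0)\int_{-L}^L\E e^{-G_\nu(y+\eta)}dy.$$
Combine this with \eqref{sand} and \eqref{tail}, and let $K\to\infty$, $\eta\to0$ and $L\to\infty$. We get $b\,\E_\beta e^{-\beta G(D)}\to\KK_\alpha(\nu)$. The limit is finite by \eqref{tail} and the bound on the density of $D$. It is positive because $G_\nu(y)\le y$ for $y\ge0$. \QED

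{\bf Proof of Theorems \ref{T1} and \ref{T2} and Proposition \ref{Pclt}.} Put
$$\theta=\beta u,\qquad \sigma_n^2=\frac{\Lambda''}{2\Lambda'+\beta\Lambda''}\asymp1.$$
By passing to subsequences, it suffices to prove $\pi_n(u)\sim\KK_n\Theta_n(u)$ along regular sequences with $\sigma_n\to\sigma$ and $\theta\to\theta_0\in[0,\infty]$. The value of $\nu$ in Theorem \ref{T2} then follows from the limits in Lemma \ref{L1} ii), which give $\e\sim2n/(\alpha u^2)$.

For fixed $n$ regard $u$, $\theta$ and $\mathcal A=n\Lambda+\beta u^2/2$ as functions of $\beta$. Then
$$\frac{d\theta}{d\beta}=\frac{n(2\Lambda'+\beta\Lambda'')}u\asymp\sqrt n\,\e^{-3/2},\qquad \frac{d\mathcal A}{d\theta}=u,\qquad \frac{d^2\mathcal A}{d\theta^2}=\sigma_n^2.$$
So increasing $\theta$ by a fixed $x\ge0$ increases $\beta$ by $o(\e)$. By Lemma \ref{L3} iii) the new sequence is regular, with the same $w_0$ and $\nu$, and the fraction in Lemma \ref{L4} changes by a factor $1+o(1)$. Consequently
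$$e^{-xu}\,\frac{\E e^{(\theta+x)M_n}}{\E e^{\theta M_n}}\to e^{\sigma^2x^2/2},\qquad x\ge0.$$
Let $\mathbb P^\theta$ be the probability measure proportional to $e^{\theta M_n}d\mathbb P$. After a further tilt by $e^{M_n-u}$, the moment generating functions of $M_n-u$ converge near $0$. Undoing this tilt, we find that under $\mathbb P^\theta$ the law of $M_n-u$ converges to $N(0,\sigma^2)$ vaguely, and hence weakly. The choice $\beta=0$ proves Proposition \ref{Pclt}.

By Lemma \ref{L4},
\begin{equation}\label{last}
\pi_n(u)\sim\KK_n\PP^ne^{-\beta u^2/2}\,\frac{\sigma\,\Xi_n}{\sqrt{n\Lambda''}},\qquad \Xi_n=\E^\theta\bigl(e^{-\theta(M_n-u)};\,M_n>u\bigr).
\end{equation}
Note that $z=\theta\sqrt{\Lambda''/(2\Lambda')}$.

\underline{Case $\theta_0<\infty$.} Then $\beta\to0$, $z\to\theta_0\sigma$ and $\sigma/\sqrt{n\Lambda''}\sim1/u$. Weak convergence gives $\Xi_n\sim e^{z^2/2}\Psi(z)$, and the claim follows from \eqref{last}.

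\underline{Case $\theta_0=\infty$.} Then $z\to\infty$. Let $\mathcal E$ be an independent standard exponential variable. Under $\mathbb P^\theta$, the variable $M_n-u-\mathcal E/\theta$ converges weakly to $N(0,\sigma^2)$, and it has the density
$$f_n(x)=\frac{\theta e^{\theta(u+x)}}{\E e^{\theta M_n}}\,\Psi(H_n(u+x)),\qquad H_n(y)=\Phi^{-1}(\pk{M_n\le y}).$$
Ehrhard's inequality \cite{Ehr} says that $\Phi^{-1}$ of a Gaussian measure is concave under Minkowski combinations of convex sets. Hence $H_n$ is concave on $(0,\infty)$. It is also non-decreasing. So on $[u_n-1,\infty)$ its Lipschitz constant is at most $H_n(u_n-1)-H_n(u_n-2)$, which is bounded by Proposition \ref{Pclt}. Lemma \ref{A2} now gives $\theta\,\Xi_n=f_n(0)\to1/(\sigma\sqrt{2\pi})$. Therefore
$$\frac{\sigma\,\Xi_n}{\sqrt{n\Lambda''}}\sim\frac1{\sqrt{2\pi}\,uz}\sim u^{-1}e^{z^2/2}\Psi(z),$$
and \eqref{last} gives the claim. \QED

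{\bf Proof of Proposition \ref{Pld}.} Here $\beta\in(0,1)$ is fixed, so $w,z\to\infty$ and $\pi_n(u)\sim w\Theta_n(u)$. By convexity of $\Lambda$, the supremum in the statement equals $\beta x^2/2-\Lambda(\beta)$. \QED

{\bf Proof of Proposition \ref{Pbm}.} For $\alpha=1$, $\xi$ is the larger of two independent standard exponential variables. Thus $\PP(\beta)=2/((1-\beta)(2-\beta))$, $\E\xi=3/2$ and $\Var\xi=5/4$. By Williams' path decomposition \cite{Wil}, given $\xi=x$ the variable $\tau$ is distributed as the hitting time of $x$ by $\sqrt2B_1(t)+t$. This time has mean $x$ and variance $2x$. Hence
$$\Var_\beta\tau=\Lambda''+2\Lambda',\qquad\kappa=2\e\Lambda',\qquad w=u\sqrt\e\ge\sqrt{2n}.$$
The first two claims now follow from Proposition \ref{Pclt} and Theorem \ref{T1}.

If $u/n\to\infty$, then $n\e\to0$ and $\e=2nu^{-2}(1+O(\e))$. So $\PP^ne^{\e u^2/2}\sim(eu^2/n)^n$ and $z\sim\sqrt n/\e$. Stirling's formula gives the last claim. \QED

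\section{Appendix}

The first lemma is a uniform form of the classical local limit theorem for densities.

\begin{lem}\label{A1}
Fix $\alpha\in(0,2)$ and $c,C>0$, and consider the probability densities $f$ on $(0,\infty)$ with $f(y)\le Cy^{1/\alpha-1}e^{-cy}$. Their variances are bounded away from $0$ and $\infty$. As $m\to\infty$, the density of the standardized sum of $m$ independent variables with density $f$ converges to $\varphi$, uniformly in the argument and in $f$.
\end{lem}

{\bf Proof.} Each moment is bounded over this class, and so is $\|f\|_{L^2}$, because $\alpha<2$. By the Cauchy--Schwarz inequality, sets of small Lebesgue measure have uniformly small probability. This bounds the variance from below.

Let $\hat f$ be the characteristic function, and let $|s|\ge s_0>0$. For a suitable $\vartheta$,
$$1-|\hat f(s)|=\int(1-\cos(sy-\vartheta))f(y)dy.$$
The set $\{y\in[0,L]:1-\cos(sy-\vartheta)<\eta\}$ has measure at most a constant times $(L+1/s_0)\sqrt\eta$. Taking $L$ large and then $\eta$ small gives $|\hat f(s)|\le1-c'$, with $c'>0$ independent of $f$ and $s$.

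Now apply Fourier inversion. The frequencies $|s|\ge s_0$ contribute at most a constant times $\sqrt m(1-c')^{m-2}\|\hat f\|_{L^2}^2$. For small $s_0$, the frequencies $|s|<s_0$ give $\varphi+o(1)$, by Taylor's formula and the bound on third moments. \QED

\begin{lem}\label{A2}
Let $f_n$ be probability densities whose laws converge weakly to a law with continuous density $f$. Suppose that on $[-1,1]$ we have $f_n(x)=c_ne^{\theta_nx}\Psi(H_n(x))$, where the $H_n$ are concave and have a common Lipschitz constant $C$. Then $f_n(0)\to f(0)$.
\end{lem}

{\bf Proof.} The function $q=\ln\Psi$ is decreasing, and $q''\ge-1$. So for $x\pm y\in[-1,1]$,
$$q(H_n(x))\le q\Bigl(\frac{H_n(x-y)+H_n(x+y)}2\Bigr)\le\frac{q(H_n(x-y))+q(H_n(x+y))}2+\frac{C^2y^2}2.$$
Hence $F_n(x)=f_n(x)e^{C^2x^2/2}$ is log-convex, and therefore convex, on $[-1,1]$. For $0<\eta<1/2$ this gives
$$\frac1\eta\int_0^\eta\bigl(2F_n(x)-F_n(2x)\bigr)dx\le F_n(0)\le\frac1{2\eta}\int_{-\eta}^\eta F_n(x)dx.$$
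Both bounds tend to $f(0)$ as $n\to\infty$ and then $\eta\to0$. \QED

\begin{thebibliography}{99}
\bibitem{Pit96} V. I. Piterbarg, \emph{Asymptotic Methods in the Theory of Gaussian Processes and Fields}. American Mathematical Society, 1996.
\bibitem{DHJ} K. D\c{e}bicki, E. Hashorva, and L. Ji, ``Extremes of a class of nonhomogeneous Gaussian random fields,'' \emph{Ann. Probab.}, vol. 44, pp. 984--1012, 2016.
\bibitem{Liu} P. Liu, ``Extremes of Gaussian random fields with maximum variance attained over smooth curves,'' arXiv:1612.07780, 2016.
\bibitem{CL} D. Cheng and P. Liu, ``Extremes of spherical fractional Brownian motion,'' arXiv:1806.02965, 2018.
\bibitem{BDL} L. Bai, K. D\c{e}bicki, and P. Liu, ``Extremes of Gaussian random fields with non-additive dependence structure,'' preprint, 2021.
\bibitem{DHR} K. D\c{e}bicki, E. Hashorva, and T. Rolski, ``Exact asymptotics for Gaussian extremes: scalar methods and vector extensions,'' arXiv:2612.45775, 2026.
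\bibitem{BR} R. R. Bahadur and R. Ranga Rao, ``On deviations of the sample mean,'' \emph{Ann. Math. Statist.}, vol. 31, pp. 1015--1027, 1960.
\bibitem{MRSV} M. Meanti, A. H. G. Rinnooy Kan, L. Stougie, and C. Vercellis, ``A probabilistic analysis of the multiknapsack value function,'' \emph{Math. Programming}, vol. 46, pp. 237--247, 1990.
\bibitem{GS} S. van de Geer and L. Stougie, ``On rates of convergence and asymptotic normality in the multiknapsack problem,'' \emph{Math. Programming}, vol. 51, pp. 349--358, 1991.
\bibitem{Lue} G. S. Lueker, ``On the average difference between the solutions to linear and integer knapsack problems,'' in \emph{Applied Probability--Computer Science: The Interface}, vol. 1, Birkh\"auser, 1982.
\bibitem{DF} M. E. Dyer and A. M. Frieze, ``Probabilistic analysis of the multidimensional knapsack problem,'' \emph{Math. Oper. Res.}, vol. 14, pp. 162--176, 1989.
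\bibitem{DY} A. B. Dieker and B. Yakir, ``On asymptotic constants in the theory of extremes for Gaussian processes,'' \emph{Bernoulli}, vol. 20, pp. 1600--1619, 2014.
\bibitem{Lif} M. A. Lifshits, ``Tail probabilities of Gaussian suprema and Laplace transform,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 30, pp. 163--179, 1994.
\bibitem{Bog} V. I. Bogachev, \emph{Gaussian Measures}. American Mathematical Society, 1998.
\bibitem{KP} J. Kim and D. Pollard, ``Cube root asymptotics,'' \emph{Ann. Statist.}, vol. 18, pp. 191--219, 1990.
\bibitem{Ehr} A. Ehrhard, ``Sym\'etrisation dans l'espace de Gauss,'' \emph{Math. Scand.}, vol. 53, pp. 281--301, 1983.
\bibitem{Wil} D. Williams, ``Path decomposition and continuity of local time for one-dimensional diffusions, I,'' \emph{Proc. London Math. Soc.}, vol. 28, pp. 738--768, 1974.
\end{thebibliography}

\end{document}
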